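# A Sharp Floor and Ceiling for Linguistic Diversity under Equal-Weight Recursive LLM Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Thejaswi, Kulshreshta and Oettershagen model LLM-assisted authors as mixing a preferred style with the style of a fixed, recursively retrained, or personalized language model. They measure diversity by average pairwise Jensen–Shannon (JS) divergence, but their comparison of the three mechanisms is proved for a quadratic surrogate and a common conformity level. We determine how far that comparison extends to JS diversity when authors have equal training weights. The answers are governed by one function,
$$g(s)=(1-s)\log_2(1-s)-(2-s)\log_2(1-s/2).$$
If no author's conformity exceeds $\lambda$, a recursively retrained shared model preserves at least a fraction $g(1-\lambda)$ of the diversity of the preferred styles. If no author's conformity is below $\lambda$, the fraction is at most $1-\lambda+g(1-\lambda)$, which can exceed one. Both bounds hold for any number of authors and features, and both are optimal. A fixed model has no positive floor at any positive common conformity level. Under common conformity, we find the exact degree of personalization that guarantees at least the diversity of every fixed model, and it always exceeds $3/4$. Under heterogeneous conformity, any increase in personalization lowers the JS diversity of some population, although it never lowers the quadratic surrogate. The worst-case loss is a factor of exactly two.

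**Keywords:** Linguistic monoculture, Personalization, Jensen–Shannon divergence

## 1 Introduction

Authors who write with a large language model (LLM) take on part of its style, and their text may later be used to retrain it. Thejaswi, Kulshreshta and Oettershagen [1] give a tractable model of this loop. They study a fixed shared model, a recursively retrained shared model and personalized models, and compute the long-run author styles in each case.

Their primary measure of diversity is average pairwise Jensen–Shannon (JS) divergence. For a fixed model and common conformity $\lambda$, they prove that it ends up at $O(1-\lambda)$. To compare the mechanisms, they switch to squared Euclidean distance. In that measure, and under common conformity, recursion has no effect and personalization can only help [1, Proposition 3.6]. Their simulations use equal training weights and heterogeneous conformity, and show JS diversity rising with personalization.

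The two measures are comparable when feature probabilities are bounded below [1, Remark A.3]. Lexical markers, however, are often rare, and many authors never use a given marker at all. This leaves the following question open.

> ***How much Jensen–Shannon diversity is guaranteed to survive repeated author–model interaction, and which comparisons between the mechanisms hold for every population?***

We answer it with bounds that do not depend on the number of authors, the number of features or the rarity of a feature. Our contributions are listed below. The first three assume equal training weights, and the proofs are in the Appendix.

1. **An optimal floor and ceiling.** Under recursive or personalized feedback, let $\eta_i$ be the weight that author $i$ keeps on their preferred style at equilibrium. The ratio of long-run diversity to the diversity of the preferred styles lies between $g(\eta_{\min})$ and $\eta_{\max}+g(\eta_{\max})$. Neither function can be improved (Section 3.1).

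2. **An exact personalization threshold.** Under common conformity, we determine the worst-case ratio between recursive or personalized assistance and a fixed model. Personalization is guaranteed to do at least as well exactly when its degree reaches an explicit threshold $\rho^\ast(\lambda)>3/4$ (Section 4.1).

3. **Personalization can lose a factor of two.** Under heterogeneous conformity, we construct populations whose diversity falls as personalization rises. The loss can approach a factor of two and cannot exceed it (Section 4.2).

4. **What the floor requires.** For a fixed model and common conformity, we find the optimal floor in terms of how much the model overuses a feature. For unequal training weights, we find the optimal order of the floor in terms of the largest weight. Neither setting has a uniform positive floor (Section 3.2).

Our examples contradict no theorem of [1]. They show how far its comparison can be strengthened.

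**Related work.** Besides [1], whose model and equilibrium formulas we use, the closest work is on mixtures and on opinion dynamics.

*Divergences between mixtures.* Geiger [2] observed that the JS divergence between two mixtures with a common component need not be monotone in the mixing proportions. We consider a population whose common component is determined by the population itself, and obtain optimal constants. Our floor is a kind of reverse data-processing inequality for a channel that depends on its inputs. Belzig et al. [3] study reverse inequalities for fixed quantum channels.

*Geometry of JS divergence.* We use the known fact that $\sqrt{JS}$ is a metric that embeds in Hilbert space [4, 5]. One step in the proof of the ceiling compares the arithmetic mean with the JS centroid, whose computation is studied by Nielsen [6].

*Opinion dynamics.* The equilibria below are Friedkin–Johnsen equilibria [7]. Biondi et al. [8] study when such dynamics increase quadratic and $\ell_1$ polarization indices. Passing to extreme susceptibilities is a known idea in the optimization of total opinion [9]. The averaging identity we use for that purpose is a simple relative of the matrix-forest expansion [10].

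## 2 A Framework for Measuring Retained Diversity

We recall the model of [1]. There are $n\ge2$ authors and $m$ features, and a style is a point of the simplex $\Delta^{m-1}$. Author $i$ has a preferred style $r_i$, a conformity level $\lambda_i\in[0,1)$ and an adaptation rate $\alpha_i\in(0,1]$. Facing a model with style $q_i^t$, where $q_i^0=q^0$, the author updates by
$$p_i^{t+1}=(1-\alpha_i)p_i^t+\alpha_i\big((1-\lambda_i)r_i+\lambda_iq_i^t\big).$$
Let $w_i\ge0$ be training weights with sum one, let $P^t=\sum_iw_ip_i^t$, and let $\beta\in[0,1)$.

**Interaction Mechanism 1 (Fixed shared model).** $q_i^t=q^0$ for all $i$ and $t$.

**Interaction Mechanism 2 (Recursive shared model).** $q_i^{t+1}=\beta q_i^t+(1-\beta)P^{t+1}$.

**Interaction Mechanism 3 (Personalized models).** For a degree of personalization $\rho\in[0,1]$,
$$q_i^{t+1}=\beta q_i^t+(1-\beta)\big(\rho p_i^{t+1}+(1-\rho)P^{t+1}\big).$$

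We abbreviate these as IM 1–3, and treat IM 2 as the case $\rho=0$ of IM 3. By [1, Propositions 3.3–3.5], $p_i^t$ converges to $(1-\lambda_i)r_i+\lambda_iq^0$ under IM 1. Under IM 3 it converges to
$$p_i^\ast=\eta_ir_i+(1-\eta_i)P^\ast,\qquad \eta_i=\frac{1-\lambda_i}{1-\rho\lambda_i},\qquad P^\ast=\frac{\sum_iw_i\eta_ir_i}{\sum_iw_i\eta_i}=\sum_iw_ip_i^\ast. \tag{1}$$
For each $\rho<1$, the map $\lambda_i\mapsto\eta_i$ is a bijection from $[0,1)$ to $(0,1]$. We write $\eta_{\min}$ and $\eta_{\max}$ for the smallest and largest $\eta_i$.

JS diversity and its quadratic surrogate are
$$D(p)=\frac1{n(n-1)}\sum_{i\ne j}JS(p_i,p_j),\qquad \widehat D(p)=\frac1{2n(n-1)}\sum_{i\ne j}\|p_i-p_j\|_2^2 .$$
Let $D_{\rm fix}$ and $D_\rho$ be the limiting values of $D$ under IM 1 and IM 3. Our benchmark is $D(r)$, the long-run diversity when nobody conforms. We assume $D(r)>0$ and define the *retention ratios*
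$$R_{\rm fix}=D_{\rm fix}/D(r),\qquad R_\rho=D_\rho/D(r).$$

From now on logarithms are natural. For $s\in[0,1]$, put
$$g(s)=\frac{(1-s)\log(1-s)-(2-s)\log(1-s/2)}{\log2}=\sum_{k\ge2}a_ks^k,\qquad a_k=\frac{1-2^{1-k}}{k(k-1)\log 2}. \tag{2}$$
The $a_k$ are positive and sum to $g(1)=1$. Hence $g$ increases from $0$ to $1$, and $s^2/(4\log2)\le g(s)\le s^2$.

## 3 Bounds on Long-Run Linguistic Diversity

### 3.1 Recursive and personalized models

Our main result is a lower bound that allows arbitrary preferred styles and heterogeneous conformity.

**Theorem 3.1 (Diversity floor).** *Under IM 2 or IM 3 with equal training weights,*
$$R_\rho\ \ge\ g(\eta_{\min}).$$
*For every $\rho<1$ and $\eta\in(0,1]$, the infimum of $R_\rho$ over populations with $\eta_{\min}=\eta$ equals $g(\eta)$. It is approached with two features and common conformity.*

Thus, if no author's conformity exceeds $\lambda$, a recursive shared model keeps at least a fraction $g(1-\lambda)$ of the diversity. The worst case is a feature that almost everybody uses and a few authors avoid. The model learns the feature from the majority and passes it to those authors.

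A floor with a constant-factor loss is easy to obtain (see Proposition 3.4). The exact floor is harder because the problem does not reduce to common conformity by monotonicity. Making some authors conform more can *raise* diversity, and the next result says by how much diversity can exceed its benchmark.

**Theorem 3.2 (Diversity ceiling).** *Under IM 2 or IM 3 with equal training weights,*
$$R_\rho\ \le\ \eta_{\max}+g(\eta_{\max})\ \le\ 2.$$
*For every $\rho<1$ and $\eta\in(0,1]$, the supremum of $R_\rho$ over populations with $\eta_{\max}=\eta$ equals $\eta+g(\eta)$. Over populations with all $\eta_i=\eta$, it equals $\eta$. Both suprema are approached with two features.*

To see how diversity can double, suppose that a small group of holdouts ignores the model and that one of them uses a rare marker. Everybody else follows the model, which learns the marker at a low rate. The original user remains almost as distinctive as before. The other holdouts become distinctive as well, because they are now the only authors who do not use the marker.

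This cannot happen in the quadratic measure, where the corresponding ratio lies in $[\eta_{\min}^2,\eta_{\max}^2]$ (Appendix C).

### 3.2 Fixed models and unequal training weights

Theorem 3.1 relies on the model being trained on all authors equally. We first remove the training. Let $\bar r=\frac1n\sum_ir_i$.

**Proposition 3.3.** *Consider IM 1 with common conformity $\lambda\in(0,1)$. Let $\tau\ge1$, suppose that $q^0\le\tau\bar r$ coordinatewise, and put $c=1-\lambda+\lambda\tau$. Then*
$$c\,g\!\left(\frac{1-\lambda}{c}\right)\ \le\ R_{\rm fix}\ \le\ 1-\lambda .$$
*Both bounds are optimal for every $\lambda$ and $\tau$. With no restriction on $q^0$, the upper bound still holds and $\inf R_{\rm fix}=0$.*

The upper bound is the convexity estimate of [1], so their $O(1-\lambda)$ rate cannot be improved uniformly. The lower bound has order $1/\tau$ for large $\tau$. A fixed model that heavily overuses the features on which authors differ can therefore erase almost all diversity, however small $\lambda$ is.

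Concentrating the training weights has a similar effect.

**Proposition 3.4.** *Under IM 2 or IM 3 with arbitrary weights, let $\kappa=n\max_iw_i$. Then*
$$R_\rho\ge \frac{g(\eta_{\min})}{1+\kappa}.$$
*For fixed $\rho<1$ and $\eta_{\min}<1$, there are populations with $\kappa\to\infty$ and $R_\rho=O(1/\kappa)$.*

## 4 Personalization and the Ordering of Mechanisms

### 4.1 Common conformity

Under common conformity, IM 1 and IM 2 have the same quadratic diversity, and IM 3 has at least as much for every $\rho$ [1, Proposition 3.6]. The following theorem is the optimal counterpart for JS diversity.

**Theorem 4.1 (Personalization threshold).** *Fix a common conformity level $\lambda\in(0,1)$ and $\rho\in[0,1]$, and let $\eta=(1-\lambda)/(1-\rho\lambda)$. Over all equal-weight populations and all $q^0$,*
$$\inf\frac{D_\rho}{D_{\rm fix}}=\frac{g(\eta)}{1-\lambda},\qquad \sup\frac{D_\rho}{D_{\rm fix}}=\infty .$$
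*Consequently, $D_\rho\ge D_{\rm fix}$ holds in every such instance if and only if*
$$\rho\ \ge\ \rho^\ast(\lambda):=\frac1\lambda\left(1-\frac{1-\lambda}{g^{-1}(1-\lambda)}\right).$$
*Moreover, $3/4<\rho^\ast(\lambda)<1$, and $\rho^\ast(\lambda)\to1$ both as $\lambda\to0$ and as $\lambda\to1$.*

At $\rho=0$ the two limiting configurations are translates of each other. Translation alone can thus raise JS diversity by an unbounded factor, or reduce it to almost a fraction $g(1-\lambda)/(1-\lambda)$ of its value. The baseline $\rho=2/3$ used in the simulations of [1] is below the threshold for every $\lambda$.

### 4.2 Heterogeneous conformity

We now fix a population and vary only $\rho$.

**Theorem 4.2 (Loss from personalization).** *Assume equal training weights, and let $0\le\rho<\rho'\le1$.*

*(i) Limiting quadratic diversity is nondecreasing in $\rho$. Under common conformity, so is $D_\rho$.*

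*(ii) For arbitrary conformity levels,*
$$D_\rho\le\left(1+\frac{\rho'-\rho}{1-\rho}\right)D_{\rho'}\le2D_{\rho'}.$$

*(iii) For every $a>0$ there is a sequence of two-feature populations along which*
$$R_\rho\ \longrightarrow\ 1+\frac{1-\rho}{1-\rho+a}\qquad\text{for every }\rho\in[0,1].$$
*Hence, for each pair $\rho<\rho'$, some population has $D_{\rho'}<D_\rho$. The universal constant $2$ in (ii) is optimal.*

Part (i) extends the quadratic monotonicity of [1] to heterogeneous conformity. By part (iii), the surrogate can nevertheless give the wrong sign for the effect of personalization on JS diversity.

## 5 Quantitative Illustrations

The table evaluates our formulas for equal weights. The first four rows concern IM 2.

| | $\lambda=0.25$ | $\lambda=0.5$ | $\lambda=0.75$ |
|---|---|---|---|
| Floor on $R_0$ when all $\lambda_i\le\lambda$ | 0.348 | 0.123 | 0.026 |
| Quadratic ratio when all $\lambda_i=\lambda$ | 0.563 | 0.250 | 0.063 |
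| Ceiling on $R_0$ when all $\lambda_i=\lambda$ | 0.750 | 0.500 | 0.250 |
| Ceiling on $R_0$ when all $\lambda_i\ge\lambda$ | 1.098 | 0.623 | 0.276 |
| Threshold $\rho^\ast(\lambda)$ | 0.83 | 0.82 | 0.83 |

The reversal in Theorem 4.2 is already substantial at $n=100$. Take 20 holdouts with $\lambda_i=0$, one of whom uses a rare marker, and 80 followers. As the marker's frequency tends to zero and the followers' conformity tends to one,
$$\frac{D_0}{D_1}\to\frac{19+80\,(g(0.95)+0.95)}{99}\approx1.57 .$$

## 6 Conclusions, Limitations and Future Work

In the model of [1], equal-weight retraining gives a guarantee that a fixed model lacks: an explicit share of JS diversity survives, whatever the preferred styles. Personalization raises this floor. It need not raise the diversity of a particular population, and we have determined its worst-case loss.

**Limitations and future work.**

*Worst-case populations.* Our bounds concern ratios. The extremal examples use large populations and rare markers, so their absolute diversity is small. We do not determine the optimal constants for a fixed $n$, and we make no claim about typical corpora.

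*Weights and incentives.* For unequal weights we determine only the order of the floor. Conformity is exogenous throughout. The bounds apply to any profile in $[0,1)^n$ that strategic authors might choose, but we do not analyze that choice.

## Appendix A: Reduction to a Single Feature

Let $\ell=\frac12\log2$. For $x,y\ge0$, define
$$J(x,y)=\tfrac12\Big[x\log x+y\log y-(x+y)\log\tfrac{x+y}2\Big],$$
so that $JS(p,q)=\sum_kJ(p_k,q_k)$. All random variables below live on finite probability spaces. For $X\ge0$, put $V(X)=\mathbb E\,J(X,X')$, where $X'$ is an independent copy of $X$. For a vector $x\in[0,\infty)^n$, put $V(x)=V(x_I)$ with $I$ uniform on $[n]$.

Then $D$ is $\frac n{n-1}$ times the sum of $V$ over the features. Since (1) acts on each feature separately, it suffices to prove our inequalities for one feature. We write $x_i$ for its preferred frequencies, $y_i$ for its equilibrium frequencies and $P$ for its coordinate in $P^\ast$.

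**Lemma A.1.**

*(a) $J$ is symmetric, continuous, jointly convex, homogeneous of degree one and zero on the diagonal. In particular, $J(x+c,y+c)\le J(x,y)$ for $c\ge0$. For $y>0$,*
$$\partial_yJ=\tfrac12\log\frac{2y}{x+y},\qquad\partial_y^2J=\frac{x}{2y(x+y)} .$$

*(b) If $0\le x\le y$ and $y>0$, then $J(x,y)=\ell\,y\,g(1-x/y)$.*

*(c) For $s,t\in[0,1]$, we have $g(s)g(t)\le g(st)\le s^2g(t)$ and $s^2-g(s)\ge\frac12s^2(1-s)$.*

*(d) There is a map $\phi$ into a Hilbert space with $J(x,y)=\|\phi(x)-\phi(y)\|^2$. Hence $V(X)=2\,\mathbb E\|\phi(X)-\mathbb E\phi(X)\|^2$ is concave in the law of $X$, and for every $z\ge0$,*
$$\mathbb E\,J(X,z)=\tfrac12V(X)+\|\phi(z)-\mathbb E\phi(X)\|^2. \tag{3}$$

*Proof.* The formulas in (a) and (b) are direct computations. Joint convexity holds because $J$ is the perspective of the convex function $J(\cdot,1)$.

For (c), write $g(s)=\mathbb E\,s^N$ with $\Pr(N=k)=a_k$. Both $s^N$ and $t^N$ are nonincreasing in $N$, so Chebyshev's association inequality gives $g(st)\ge g(s)g(t)$. The bound $g(st)\le s^2g(t)$ holds because $N\ge2$. Finally, $g(s)\le a_2s^2+(1-a_2)s^3$ and $a_2<\frac12$.

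Part (d) is known [4, 5]. Explicitly, take $\phi(x)(t)=(1-e^{-tx})/(2t)$ in $L^2(0,\infty)$. The squared distance vanishes at $y=x$, and by Frullani's integral its derivative in $y>0$ is $\frac12\log\frac{2y}{x+y}$. ∎

Conversely, single-feature examples can be realized in the simplex.

**Lemma A.2.** *Let $x,y\in[0,1]$ and $0<\varepsilon\le\frac12$. Then*
$$\varepsilon J(x,y)\le JS\big((\varepsilon x,1-\varepsilon x),(\varepsilon y,1-\varepsilon y)\big)\le(1+6\varepsilon)\,\varepsilon J(x,y).$$

*Proof.* The first coordinate contributes $\varepsilon J(x,y)$. By Lemma A.1(b) and $a_2s^2\le g(s)\le s^2$, we have $J(x,y)\ge(x-y)^2/8$, and the second coordinate contributes at most $2\ell\varepsilon^2(x-y)^2$. Finally, $16\ell<6$. ∎

So for nonconstant $x\in[0,1]^n$, the population $r_i=(\varepsilon x_i,1-\varepsilon x_i)$ has retention ratio within a factor $1+6\varepsilon$ of $V(y)/V(x)$, uniformly in all other parameters. The same holds under IM 1 with $q^0=(\varepsilon q,1-\varepsilon q)$ and $q\in[0,1]$. In the examples below we specify only $x$ and $q$, and let $\varepsilon\to0$.

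## Appendix B: Omitted Proofs from Section 3

### B.1 The floor

Fix $\eta\in(0,1)$, and write $\mu=1-\eta$, $G=g(\eta)$ and $\tilde x=\eta x+\mu$. Define
$$K(x,y)=J(\tilde x,\tilde y)-G\,J(x,y),\qquad K_+(x,y)=K(x,y)\,\mathbf 1\{x<y\}.$$
By symmetry,
$$V(\tilde X)-G\,V(X)=2\,\mathbb E\,K_+(X,X'). \tag{4}$$
The kernel $K$ takes both signs. Our first lemma bounds $K_+$ below by a function that is affine in $y$, which is enough for common conformity.

**Lemma B.1.** *There is $h_0\ge0$ such that, for all $x,y\ge0$,*
$$K_+(x,y)\ge h_0\,g\big((1-x)_+\big)\,(y-1).$$
*In particular, $K(x,1)\ge0$ for all $x\ge0$.*

*Proof.* The function $K(0,y)=J(\mu,\tilde y)-G\ell y$ is convex and vanishes at $y=0$ and $y=1$. Hence $h_0:=\partial_yK(0,1)\ge0$ and $K(0,y)\ge h_0(y-1)$.

For $x<y$, put $s=1-x/y$ and $t=\eta y/\tilde y$. Then $1-\tilde x/\tilde y=st$ and $1-\mu/\tilde y=t$. By Lemma A.1(b,c),
$$K(x,y)=\ell\tilde y\,g(st)-G\ell y\,g(s)\ge g(s)K(0,y)\ge h_0\,g(s)(y-1).$$
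Let $\omega(y)=g(1-x/y)$ for $y>x$, and $\omega(y)=0$ otherwise. Since $\omega$ is nondecreasing,
$$K_+(x,y)\ge h_0\,\omega(y)(y-1)\ge h_0\,\omega(1)(y-1).$$
For the last claim, apply this to the pair $(x,1)$ if $x<1$ and to $(1,x)$ if $x>1$. ∎

Heterogeneous conformity will create an error term. The next two lemmas show that (4) has enough slack to absorb it. Put
$$\chi(y)=\tfrac12\log\frac2{1+\tilde y},\qquad u=\chi(0)=-\tfrac12\log(1-\eta/2)=\sum_{k\ge1}\frac{\eta^k}{k2^{k+1}} .$$

**Lemma B.2.** *For $0\le x<1\le y$,*
$$K(x,y)\ge\mu(1-x)\,\big[u(y-1)+\chi(y)\big].$$

*Proof.* Let $z=1-x\in(0,1]$, and call the right side $B(y)$. We compare the values and slopes at $y=1$, and then the second derivatives on $[1,\infty)$.

*Values.* By Lemma B.1, $K(x,1)\ge0=B(1)$.

*Slopes.* We have $B'(1)=\mu z(u-\eta/4)$ and
$$\partial_yK(x,1)=-\tfrac\eta2\log(1-\eta z/2)+\tfrac G2\log(1-z/2).$$
Thus $\partial_yK(x,1)-B'(1)=\sum_{k\ge1}c_kz^k$, where
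$$c_1=\frac{\eta^2-G}4-\mu\Big(u-\frac\eta4\Big),\qquad c_k=\frac{\eta^{k+1}-G}{k2^{k+1}}\quad(k\ge2).$$
The series for $u$ gives $u-\eta/4\le\eta^2/8$, and Lemma A.1(c) gives $\eta^2-G\ge\mu\eta^2/2$. So $c_1\ge0$.

Since $\eta^{k+1}$ decreases to zero, there is $k_0\ge1$ with $c_k\ge0$ for $k\le k_0$ and $c_k<0$ for $k>k_0$. Therefore $\sum_kc_kz^k\ge z^{k_0}\sum_kc_k$. Using $G\ell=J(\mu,1)=\frac12\mu\log\mu+(1+\mu)u$, we get
$$\begin{aligned}\sum_kc_k&=\eta u-G\ell-\mu\Big(u-\frac\eta4\Big)\\&=\mu\Big[-\tfrac12\log(1-\eta)-3u+\frac\eta4\Big]=\mu\sum_{k\ge2}\frac{1-3\cdot2^{-k}}{2k}\,\eta^k\ \ge\ 0 .\end{aligned}$$

*Second derivatives.* For $y\ge1$ we have $\tilde y\le y$. Also $G\le\eta^2$, $\tilde x-x=\mu z$ and $x,\tilde x\le1$. Hence
$$\begin{aligned}\partial_y^2K&=\frac{\eta^2\tilde x}{2\tilde y(\tilde x+\tilde y)}-\frac{Gx}{2y(x+y)}\ \ge\ \frac{\eta^2}{2\tilde y}\Big[\frac{\tilde x}{\tilde x+\tilde y}-\frac x{x+\tilde y}\Big]\\&=\frac{\eta^2\mu z}{2(\tilde x+\tilde y)(x+\tilde y)}\ \ge\ \frac{\eta^2\mu z}{2(1+\tilde y)^2}=B''(y).\end{aligned}$$
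The three comparisons give $K(x,y)\ge B(y)$. ∎

**Lemma B.3.** *Let $X\ge0$ satisfy $\mathbb EX\ge1$, and put $f(v)=\frac12\mathbb E\log\frac{2v}{v+\tilde X}$ for $v>0$. Then, for every $x\ge0$,*
$$\mathbb E\,K_+(x,X)\ge\mu\,(1-x)_+\,\max\{f(\tilde x),0\}.$$

*Proof.* Lemma B.1 gives $\mathbb EK_+(x,X)\ge0$. It remains to prove $\mathbb EK_+(x,X)\ge\mu zf(\tilde x)$ when $z=1-x>0$. Put
$$\psi(y)=\tfrac12\log\frac{2\tilde x}{\tilde x+\tilde y},\qquad h=\max\{h_0g(z),\ \mu zu\}.$$
We have $\psi\le\chi$ because $\tilde x\le1$, and $\psi(y)\le0$ for $y\ge x$. We claim that
$$K_+(x,y)-\mu z\,\psi(y)\ge h\,(y-1)\qquad\text{for all }y\ge0. \tag{5}$$

- If $y\le x$, then $K_+=0$. Since $\chi$ is convex with $\chi(0)=u$ and $\chi(1)=0$, we have $\psi(y)\le u(1-y)$. So the left side is at least $\mu zu(y-1)\ge h(y-1)$.
- If $x<y\le1$, Lemma B.1 shows that the left side is at least $h_0g(z)(y-1)\ge h(y-1)$.
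- If $y>1$, the left side is at least $h_0g(z)(y-1)$ by Lemma B.1, and at least $\mu zu(y-1)$ by Lemma B.2.

Set $y=X$ in (5), take expectations and use $\mathbb EX\ge1$. ∎

**Proof of Theorem 3.1.** Let $\eta=\eta_{\min}$. The case $\eta=1$ is trivial, so assume $\eta<1$. Fix a feature. If $P=0$, all $x_i$ and $y_i$ vanish. Otherwise, rescale so that $P=1$.

For a uniformly random author $I$, put $X=x_I$, $Y=y_I$ and $H=\eta_I$. By (1),
$$Y=1+H(X-1),\qquad \eta\le H\le1,\qquad X\ge0,\qquad\mathbb EY=1. \tag{6}$$
We show that (6) implies $V(Y)\ge G\,V(X)$.

**Reduction to $\mathbb EX\ge1$.** Suppose that $\mathbb EX<1$. Let $\hat X=1+(Y-1)/\eta$ on $\{X>1\}$, and $\hat X=X$ elsewhere. Then $\hat X\ge X$ and $\hat X-1\ge(Y-1)/\eta$ everywhere, so $\mathbb E\hat X\ge1$.

Put $X_t=X+t(\hat X-X)$, and choose $t_0\in(0,1]$ with $\mathbb EX_{t_0}=1$. For $0\le t\le t_0$,
$$\frac d{dt}V(X_t)=\mathbb E\Big[(\hat X-X)\log\frac{2X_t}{X_t+X_t'}\,;\ X>1\Big]\ge0 .$$
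The inequality follows from Jensen's inequality in $X_t'$, since $\mathbb EX_t'\le1<X_t$ on $\{X>1\}$. The pair $(X_{t_0},Y)$ still satisfies (6) for a suitable $H$, and $V(X_{t_0})\ge V(X)$. So we may assume $\mathbb EX\ge1$.

**Linearization at common conformity.** Write $Y=\tilde X+e$, where $e=(H-\eta)(X-1)$. Since $\tilde X\ge\mu>0$, the gradient inequality for the convex function $J$ gives
$$V(Y)\ge V(\tilde X)+2\,\mathbb E[e\,f(\tilde X)]. \tag{7}$$
The function $f$ is increasing, $e(\tilde X-1)\ge0$, and $\mathbb Ee=\eta(1-\mathbb EX)\le0$. There are two cases.

- If $f(1)\le0$, then $\mathbb E[ef(\tilde X)]\ge f(1)\,\mathbb Ee\ge0$.
- If $f(1)>0$, then $ef(\tilde X)\ge0$ on $\{X\ge1\}$, while $-\mu(1-X)\le e\le0$ on $\{X<1\}$.

In both cases, using Lemma B.3 for the second inequality,
$$\mathbb E[ef(\tilde X)]\ge-\mathbb E\big[\mu(1-X)_+\max\{f(\tilde X),0\}\big]\ge-\mathbb EK_+(X,X').$$
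Together with (4) and (7), this gives $V(Y)\ge G\,V(X)$. Summing over features proves the bound.

**Optimality.** Take $x=(0,1,\dots,1)$ and all $\eta_i=\eta$. Then $P=1-1/n$, and as $n\to\infty$,
$$\frac{V(y)}{V(x)}=\frac{J(\mu P,\mu P+\eta)}{J(0,1)}\longrightarrow\frac{J(\mu,1)}\ell=g(\eta).$$
Lemma A.2 completes the proof. ∎

### B.2 The ceiling

In this subsection $\eta\in(0,1]$ and $\mu=1-\eta$.

**Lemma B.4.** *Let $X\ge0$ have mean $M$. For every $z\ge0$,*
$$\mathbb E\,J(\eta X+\mu M,\,M)\le\tfrac12\big(\eta+g(\eta)\big)V(X)\le\big(\eta+g(\eta)\big)\,\mathbb E\,J(X,z).$$

*Proof.* The second inequality follows from (3).

For the first, consider the laws with mean $M$ on the support of $X$. They form a polytope whose vertices have at most two atoms. On this polytope the left side is linear and $V$ is concave, so it suffices to treat the vertices. One atom is trivial.

By homogeneity, we may let $X=1-d$ with probability $p\in(0,1)$ and $X=1$ with probability $\bar p=1-p$, where $d\in(0,1]$. Then $M=1-pd$ and $\frac12V(X)=p\bar p\,\ell g(d)$. Put $t=\bar p/M\le1$ and $c=g(\eta d)/g(d)$.

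By Lemma A.1, the upper atom contributes
$$\bar p\,J(\eta+\mu M,M)\le\bar p\,\eta\,J(1,M)=\bar p\,\eta\,\ell g(pd)\le\eta p\cdot\tfrac12V(X).$$
The lower atom contributes
$$p\,J(M-\eta\bar pd,M)=p\,\ell M\,g(\eta td)\le p\,\ell Mt^2g(\eta d)=tc\cdot\tfrac12V(X).$$
It remains to show that $tc\le g(\eta)+\eta\bar p$.

Lemma A.1(c) gives $\eta\ge c$ and $d\,g(\eta)\ge g(\eta d)=c\,g(d)$. Since $1/t=d+(1-d)/\bar p$, the Cauchy–Schwarz inequality yields
$$\frac{g(\eta)+\eta\bar p}{t}\ge\Big(\sqrt{d\,g(\eta)}+\sqrt{\eta(1-d)}\Big)^2\ge c\,\Big(\sqrt{g(d)}+\sqrt{1-d}\Big)^2\ge c .$$
The last step is the triangle inequality for $\sqrt J$ at the points $0$, $1-d$ and $1$. ∎

**Lemma B.5 (Holdouts and followers).** *Let $n=N^2$ and $x=(1,0,\dots,0)$, with equal weights. Let $\eta_i=\eta$ for $i\le N$ and $\eta_i=\zeta_N$ for $i>N$, where $N\zeta_N\to b\eta$ for some $b\in[0,\infty)$. Then*
$$\frac{V(y)}{V(x)}\longrightarrow\eta+\frac{g(\eta)}{1+b}\qquad(N\to\infty).$$

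*Proof.* By (1), $P=\eta/(N\eta+(n-N)\zeta_N)$, so $NP\to1/(1+b)$. The equilibrium values are $y_1=\eta+\mu P$, then $y_i=\mu P$ for $2\le i\le N$, and $y_i=(1-\zeta_N)P$ for $i>N$. Thus $\sum_{i<j}J(x_i,x_j)=(n-1)\ell$, while
$$\sum_{i<j}J(y_i,y_j)=O(N)+(n-N)\Big[J\big(y_1,(1-\zeta_N)P\big)+(N-1)P\,J(\mu,1-\zeta_N)\Big].$$
The bracket tends to $\ell\eta+\ell g(\eta)/(1+b)$. ∎

**Proof of Theorem 3.2.** Let $\eta=\eta_{\max}$, $\theta_i=\eta_i/\eta$ and $\Theta=\sum_i\theta_i$. Fix a feature.

**Averaging over holdout sets.** Let $\xi_i$ be independent Bernoulli variables with means $\theta_i$, and let $S=\{i:\xi_i=1\}$. Then $\pi(S)=\Pr(S)\,|S|/\Theta$ is a probability distribution on the nonempty subsets of $[n]$. Let $M_S$ be the mean of $x$ over $S$, and define
$$y_i^S=M_S+\eta\,\xi_i\,(x_i-M_S).$$
We have $\mathbb E_\pi M_S=\sum_j\theta_jx_j/\Theta=P$. Since the term $j=i$ below vanishes, independence gives
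$$\mathbb E_\pi\big[\xi_i(x_i-M_S)\big]=\frac1\Theta\sum_j\mathbb E[\xi_i\xi_j]\,(x_i-x_j)=\theta_i(x_i-P).$$
Hence $y=\mathbb E_\pi\,y^S$. By convexity of $J$, it suffices to bound each $V(y^S)$.

**Bounding one holdout set.** Pairs outside $S$ contribute zero. Pairs inside $S$ satisfy $J(y_i^S,y_j^S)\le\eta J(x_i,x_j)$ by convexity. For $j\notin S$, apply Lemma B.4 to a uniformly random member of $S$, with $z=x_j$:
$$\sum_{i\in S}J(y_i^S,y_j^S)\le\big(\eta+g(\eta)\big)\sum_{i\in S}J(x_i,x_j).$$
Summing gives $V(y^S)\le(\eta+g(\eta))V(x)$. If all $\eta_i=\eta$, then $S=[n]$ and the factor is $\eta$.

**Optimality.** For the general bound, use Lemma B.5 with $\zeta_N=\eta/N^2$, so that $b=0$. Under common conformity, $x=(1,0,\dots,0)$ gives the ratio $J(\mu/n,\eta+\mu/n)/\ell\to\eta$. ∎

### B.3 Fixed models and unequal weights

**Proof of Proposition 3.3.** Let $\sigma=1-\lambda$. Consider a feature with mean preferred frequency $M$ and model frequency $q\le\tau M$. Lemma A.1(a) and the single-feature form of Theorem 3.1 give
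$$\sigma V(X)\ge V(\sigma X+\lambda q)\ge V(\sigma X+\lambda\tau M)=c\,V\Big(\tfrac\sigma cX+\big(1-\tfrac\sigma c\big)M\Big)\ge c\,g\big(\tfrac\sigma c\big)V(X).$$
The first inequality needs no condition on $q$.

For optimality, take $x=\tau^{-1}(0,1,\dots,1)$. With $q=0$, the ratio $V(y)/V(x)$ equals $\sigma$. With $q=\tau M=1-1/n$, it equals $J(\lambda\tau q,\lambda\tau q+\sigma)/\ell$, which tends to $c\,g(\sigma/c)$.

It remains to check the condition $q^0\le\tau\bar r$ on the second coordinate of Lemma A.2. For $q=\tau M$ it always holds. For $q=0$ it holds when $\tau>1$ and $\varepsilon$ is small. When $\tau=1$ we have $q^0=\bar r$, so the limit coincides with that of IM 2, and the upper bound is optimal by Theorem 3.2.

Finally, $c\,g(\sigma/c)\le\sigma^2/c\to0$ as $\tau\to\infty$. ∎

**Proof of Proposition 3.4.** Let $\eta=\eta_{\min}$. We may assume $\eta<1$, and we use the notation of Appendix B.1. Fix a feature. If $P=0$, put $\tilde X=\eta X$; then $J(Y,0)\ge\eta J(X,0)\ge G\,J(X,0)$. Otherwise, rescale so that $P=1$. Then $\tilde X$ lies between $1$ and $Y$, and Lemma B.1 gives $J(Y,1)\ge J(\tilde X,1)\ge G\,J(X,1)$. In both cases $J(Y,P)\ge G\,J(X,P)$.

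Since $P=\sum_jw_jy_j$, convexity and (3) give
$$\begin{aligned}G\,V(X)&\le2G\,\mathbb EJ(X,P)\le2\,\mathbb EJ(Y,P)\le2\sum_jw_j\,\mathbb EJ(Y,y_j)\\&=V(Y)+2\sum_jw_j\|\phi(y_j)-\mathbb E\phi(Y)\|^2\le(1+\kappa)V(Y).\end{aligned}$$

For the example, let $n=2N+1$, $w_1=1$, $x_1=0$ and $\eta_1=1$, so that $\kappa=n$ and $P=0$. Give $N$ authors $(x_i,\eta_i)=(\eta,1)$ and the remaining $N$ authors $(x_i,\eta_i)=(1,\eta)$. All $2N$ of them have $y_i=\eta$. Hence
$$\frac{V(y)}{V(x)}\le\frac{2N\ell\eta}{N^2J(\eta,1)}=O(1/\kappa).\qquad\blacksquare$$

## Appendix C: Omitted Proofs from Section 4

**Proof of Theorem 4.1.** Let $\sigma=1-\lambda$. Theorem 3.1 and Proposition 3.3 give $R_\rho\ge g(\eta)$ and $R_{\rm fix}\le\sigma$. The example $x=(0,1,\dots,1)$ with $q=0$ approaches both bounds simultaneously, which gives the infimum. The supremum is infinite because $R_\rho\ge g(\eta)$ always holds, while $\inf R_{\rm fix}=0$.

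As $\rho$ goes from $0$ to $1$, $g(\eta)$ increases strictly from $g(\sigma)<\sigma$ to $1$. It crosses $\sigma$ at a unique $\rho^\ast\in(0,1)$, where $\eta=s:=g^{-1}(\sigma)$. Solving for $\rho^\ast$ gives the stated formula. From $(1-\eta)/\eta=(1-\rho)\lambda/\sigma$ we also obtain
$$1-\rho^\ast=\frac{g(s)/s}{(1-g(s))/(1-s)} . \tag{8}$$

The denominator equals $\sum_{j\ge0}t_js^j$, where $t_0=1$ and, for $j\ge1$,
$$t_j=\sum_{k>j}a_k\ge\frac{1-2^{-j}}{j\log2}=(j+1)\,a_{j+1}.$$
Therefore
$$\frac{1-g(s)}{1-s}-\frac{4g(s)}s\ge1+\sum_{j\ge1}(j-3)\,a_{j+1}s^j\ge1-2a_2-a_3=1-\frac5{8\log2}>0 ,$$
so $\rho^\ast>3/4$.

As $\lambda\to1$, we have $s\to0$, so the numerator of (8) tends to zero while the denominator is at least one. As $\lambda\to0$, we have $s\to1$, and the denominator diverges because $\sum_jt_j=\infty$. In both cases $\rho^\ast\to1$. ∎

**Proof of Theorem 4.2.** Let $A_\rho$ be the linear map $r\mapsto p^\ast$ in (1). Define $(Lp)_i=\frac{\lambda_i}{1-\lambda_i}(p_i-\bar p)$, where $\bar p$ is the mean of the $p_i$. Solving (1) for $r_i$ gives $A_\rho^{-1}=I+(1-\rho)L$.

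With $t=(1-\rho')/(1-\rho)\in[0,1)$, it follows that $A_{\rho'}^{-1}=tA_\rho^{-1}+(1-t)I$. Writing $p'=A_{\rho'}r$, we obtain the resolvent identity
$$A_\rho r=t\,p'+(1-t)\,A_\rho p'. \tag{9}$$
Both $D$ and $\widehat D$ are convex, and $p'$ is a valid profile of preferred styles.

*(i)* The point $P^\ast$ is the mean of the $p_i^\ast$, and it minimizes $\sum_i\eta_i\|r_i-v\|_2^2$ over $v$. Hence
$$\sum_i\|p_i^\ast-P^\ast\|_2^2=\sum_i\eta_i^2\|r_i-P^\ast\|_2^2\le\eta_{\max}\sum_i\eta_i\|r_i-\bar r\|_2^2\le\eta_{\max}^2\sum_i\|r_i-\bar r\|_2^2 .$$
The same sum is at least $\eta_{\min}^2\sum_i\|r_i-\bar r\|_2^2$. So for every profile $r$,
$$\eta_{\min}^2\widehat D(r)\le\widehat D(A_\rho r)\le\eta_{\max}^2\widehat D(r).$$
Applying the upper bound to $p'$ and using (9) gives $\widehat D(A_\rho r)\le\widehat D(p')$. Under common conformity, Theorem 3.2 gives $D(A_\rho p')\le D(p')$, and the same argument applies to $D$.

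*(ii)* Theorem 3.2 gives $D(A_\rho p')\le2D(p')$. By (9), $D_\rho\le(2-t)D_{\rho'}$, which is the stated bound.

*(iii)* For $N>a$, take $n=N^2$, $x=(1,0,\dots,0)$ and $\varepsilon=1/N$. Let $\lambda_i=0$ for $i\le N$ and $\lambda_i=1-a/N$ for $i>N$. For $\rho<1$, Lemma B.5 applies with $\eta=1$ and $b=a/(1-\rho)$, and Lemma A.2 then gives the stated limit. For $\rho=1$ we have $p^\ast=r$, so $R_1=1$, again as stated.

The limit is strictly decreasing in $\rho$. Finally, $D_0/D_1\to1+1/(1+a)$, which tends to $2$ as $a\to0$. ∎
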